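\documentclass[10pt, a4paper]{article}

\usepackage[top=2.4cm, bottom=2.4cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lead}{\operatorname{lead}}

\begin{document}

\title{Tight Bounds for Deterministic Hierarchical Scheduling of\\ Malleable Parallel Jobs with Unequal Quanta}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
In a hierarchical scheduler, each node of a tree divides its processors among its children once per quantum, and upper nodes usually have longer quanta. Cao, Sun, Qian and Wu proved a depth-independent makespan guarantee for equal quanta and smoothly varying parallelism, and studied unequal quanta by simulation. We treat arbitrary trees, nested quanta and parallelism, with fractional allocations and free reallocation at quantum boundaries. We show that deterministic non-clairvoyant scheduling is governed by one easily computed number $\Lambda$, the \emph{inertia} of the tree. Suppose the optimal makespan is at most a known bound $T$. As the number of root quanta in $T$ and the number of processors per leaf grow, the best achievable makespan is $(1+o(1))RT$, where $R\ge2$ solves $(R-2)\ln(R-1)=\Lambda/T$. Suppose instead that the optimal maximum flow time is at most $T$, where $T$ is at least one root quantum and is $o(\Lambda)$. At any fixed speed $s>1$, the best achievable maximum flow time is $(1+o(1))\Lambda/\ln s$. Finally, for sites that share a processor pool over any network with metric latencies, we construct a hierarchical scheduler whose makespan guarantee, for every $T$, is within an absolute constant factor of that of every deterministic distributed scheduler.

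\section{Introduction}

Large computing platforms distribute their processors through several layers of schedulers. The layers run at different speeds. A local scheduler can react to its jobs almost at once, whereas the top scheduler hears about them late and revises its decisions rarely. A processor sent to the wrong part of the system is therefore lost for a while. The designer of such a system needs to know how these losses add up over the layers, and how much of the loss is avoidable.

Feedback-driven scheduling of malleable jobs is well understood for two levels \cite{AHHL06,HHL06,SCH11}. Cao, Sun, Qian and Wu \cite{CSQW14} extended it to trees. Their algorithm AC-DS has a makespan ratio that is independent of the depth, provided that all levels have the same quantum, reallocation is free, and the average parallelism of a job changes by a bounded factor between quanta. With equal quanta, however, the whole tree can act as a single node. Their model also allows quanta that grow towards the root, and they examined this case experimentally. We know of no tight bound for it.

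In this paper we determine the cost of such a hierarchy. If $L_v$ is the quantum of node $v$, define
\begin{equation}\label{eq:inertia}
\Lambda_v=0\ \text{ for a leaf},\qquad
\Lambda_v=L_v\ln\sum_{u\text{ child of }v}e^{\Lambda_u/L_v}\ \text{ otherwise}.
\end{equation}
We call the value $\Lambda$ at the root the \emph{inertia}. If all nodes at level $k$ have $\Delta_k$ children and quantum $L_k$, then $\Lambda=\sum_kL_k\ln\Delta_k$. For $\lambda>0$, let $R(\lambda)$ be the unique $R>2$ with
\begin{equation}\label{eq:R}
(R-2)\ln(R-1)=\lambda .
\end{equation}
This function is increasing. It behaves like $2+\sqrt\lambda$ for small $\lambda$ and like $\lambda/\ln\lambda$ for large $\lambda$. Write $L$ for the root quantum, $n$ for the number of leaves and $P$ for the number of processors. Our contributions, which concern deterministic schedulers with fractional allocations and no reallocation cost, are the following.

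\begin{itemize}
\item \emph{Makespan.} We give an algorithm, UF-GM, in which each node reports one number per quantum. Given a bound $T$ on the optimal makespan, it finishes by time $R(\Lambda/T)\,T+L$, on every tree and for arbitrary parallelism (Theorem~\ref{thm:mupper}). When $T/L$ and $P/n$ are large, no scheduler can improve this guarantee by more than a factor $1+o(1)$, even if every node sees the entire system (Theorem~\ref{thm:mlower}). The lower bound holds for each individual tree, uniformly in $\Lambda/T$.

\item \emph{Flow time.} Fix a speed $s>1$, and consider job sets whose optimal maximum flow time at unit speed is at most $T$, where $L\le T=o(\Lambda)$. The best guarantee on the maximum flow time is $(1+o(1))\Lambda/\ln s$ (Theorems~\ref{thm:fupper} and~\ref{thm:flower}). This gives the exchange rate between spare capacity and delay, including its leading constant.

\item \emph{Choice of hierarchy.} Suppose that only the communication latencies between the sites are given, and that they form a metric. We construct a hierarchy whose quanta grow by a factor of four per level. Without knowing $T$, the resulting scheduler has a makespan guarantee within an absolute constant factor of that of any distributed scheduler, hierarchical or not, for every $T$ (Theorem~\ref{thm:net}). A central scheduler cannot achieve this even on a mesh.
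\end{itemize}

Thus, in the range of the first result, a constant ratio is possible exactly when $\Lambda=O(T)$. Equal quanta give $\Lambda=L\ln n$, which is proportional to the depth of a regular tree. If degrees are at most $\Delta$ and quanta at least double per level, then $\Lambda\le2L\ln\Delta$ at any depth.

Section 2 defines the model. Section 3 presents UF-GM and its analysis, and Section 4 proves the matching lower bounds. Section 5 treats networks. Section 6 discusses related work and the origins of our techniques, and Section 7 concludes.

\section{Hierarchical Scheduling Model}

We follow the job model of \cite{CSQW14}. A job $J_i$ has a release time $r_i\ge0$ and work $w_i>0$. Its parallelism $h_i\ge1$ is an arbitrary piecewise constant function of the work already done. On $a$ processors, where $a$ may be fractional, it progresses at rate $\min\{a,h_i\}$. Its span $l_i$ is its running time on unlimited processors. For a finite job set, write
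\[
W=\sum_iw_i,\qquad \ell=\max_i\,(r_i+l_i).
\]

The system is a fixed rooted tree whose $n\ge2$ leaves are called \emph{sites}. Each job is released at one site. The root holds $P\ge1$ processors. Each internal node $v$ has a quantum $L_v$, which is an integer multiple of the quantum of each internal child. At every multiple of $L_v$, node $v$ divides its processors among its children. These \emph{allotments} remain fixed for the quantum. A site may share its allotment among its own jobs in any way. By giving every job its own leaf, one obtains the version in which allocations to individual jobs also change only at quantum boundaries.

Schedulers are deterministic, online and non-clairvoyant. They may observe releases, completions, and present and past parallelism, but nothing about the future. In our algorithm a node hears only from its children and its parent. In the lower bounds of Section 4, every node may use all observations made anywhere in the system.

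The benchmark is an offline schedule on $P$ processors that is not restricted by the tree. Let $M^*$ be its optimal makespan, so that $M^*\ge\max\{W/P,\ell\}$. The \emph{makespan guarantee} of a scheduler is
\[
M(T)=\text{the supremum of its makespan over all job sets with }M^*\le T .
\]
Thus $M(T)/T$ is the competitive ratio at scale $T$, with no additive term hidden.

The flow time of a job is its completion time minus its release time. Let $F^*$ be the offline optimum of the maximum flow time, and let $F(T)$ be the supremum of the scheduler's maximum flow time over job sets with $F^*\le T$. For this objective only, the scheduler has speed $s>1$, so that jobs progress at rate $s\min\{a,h_i\}$. The benchmark keeps speed 1.

\section{A Hierarchical Scheduling Algorithm for Unequal Quanta}

UF-GM combines utilization feedback (UF) at the sites, aggregation by geometric means (GM), and a multiplicative allocation policy. It has a parameter $\theta\in(0,1)$ and a lag $b\in\{1,2\}$. We use $b=1$ until Section 5, where the extra quantum gives messages time to travel.

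\subsection{Utilization Feedback}

Each site runs its jobs greedily: it leaves part of its allotment idle only if all its released, unfinished jobs are running at full parallelism. For the purpose of measurement, a site has the same quantum as its parent. For any node $v$, let $U_v(q)$ be the work done below $v$ in its $q$-th quantum, divided by the product of $L_v$ and its allotment. At the end of this quantum, a site $x$ reports the \emph{score}
\[
g_x(q)=\theta+(1-\theta)U_x(q).
\]

\subsection{A Score Aggregation Scheme}

Let $p_u(q)$ be the fraction of its processors that $v$ gives to child $u$ in the $q$-th quantum of $v$. During this time $u$ produces $L_v/L_u$ scores. Let $\bar g_u(q)$ be their geometric mean. The score of $v$ is
\[
g_v(q)=\sum_up_u(q)\,\bar g_u(q).
\]
Scores are thus averaged geometrically over time and arithmetically over processors. This combination prevents any multiplicative loss from one level to the next.

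\subsection{A Processor Allocation Policy}

In its first $b$ quanta, node $v$ gives child $u$ the fraction $\pi_u=e^{(\Lambda_u-\Lambda_v)/L_v}$. These fractions sum to 1 by \eqref{eq:inertia}. Later fractions are computed by Algorithm~\ref{alg}. They are positive and also sum to 1.

\begin{algorithm}
\caption{UF-GM at node $v$, once the reports for its $q$-th quantum have arrived}\label{alg}
\begin{algorithmic}[1]
\STATE for each child $u$, set $\bar g_u(q)$ to the geometric mean of its scores in this quantum
\STATE set $g_v(q)=\sum_up_u(q)\bar g_u(q)$ and report it to the parent
\STATE for each child $u$, set $p_u(q+b)=p_u(q)\,\bar g_u(q)/g_v(q)$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

We show that low utilization forces low scores at the root, while an unfinished job forces high ones. For a positive multiple $t$ of $L$, let $G_v(t)=L_v\sum_{q=1}^{t/L_v}\ln g_v(q)$.

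\begin{lemma}\label{lem:up}
For every node $v$ and quantum $q$, we have $g_v(q)\le\theta+(1-\theta)U_v(q)$.
\end{lemma}

\begin{proof}
Equality holds at the sites. For an internal node $v$, let $\bar U_u$ be the arithmetic mean of the utilizations of child $u$ during the quantum. By induction and the inequality of arithmetic and geometric means, $\bar g_u(q)\le\theta+(1-\theta)\bar U_u$. The allotment of $u$ is constant during the quantum, so $\sum_up_u(q)\bar U_u=U_v(q)$.
\end{proof}

\begin{lemma}\label{lem:down}
If some job is unfinished at a positive multiple $t$ of $L$, then $G_{\rm root}(t)\ge-\ell\ln(1/\theta)-b\Lambda$.
\end{lemma}

\begin{proof}
Let $J_i$ be such a job and $x$ its site. Whenever $x$ has idle processors before time $t$, either $J_i$ is unreleased or it runs at full parallelism. This lasts for at most $r_i+l_i$ time, so $L_x\sum_q(1-U_x(q))\le\ell$. Since $\theta+(1-\theta)U\ge\theta^{1-U}$ for $U\in[0,1]$, we get $G_x(t)\ge-\ell\ln(1/\theta)$.

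Now let $u$ be a child of $v$ and put $N=t/L_v$. The update rule telescopes:
\[
\prod_{q=1}^{N}\frac{\bar g_u(q)}{g_v(q)}=\prod_{q=1}^{N}\frac{p_u(q+b)}{p_u(q)}
=\prod_{q=1}^{b}\frac{p_u(N+q)}{p_u(q)}\le\pi_u^{-b}.
\]
Taking logarithms and multiplying by $L_v$ gives $G_u(t)-G_v(t)\le b(\Lambda_v-\Lambda_u)$. Sum this along the path from $x$ to the root.
\end{proof}

\begin{lemma}\label{lem:main}
If some job is unfinished at a positive multiple $t$ of $L$, then
\begin{equation}\label{eq:main}
t\,\ln\frac1{\theta+(1-\theta)W/(Pt)}\;\le\;b\Lambda+\ell\ln\frac1\theta .
\end{equation}
In particular, all jobs finish by such a time $t$ if
\begin{equation}\label{eq:suff}
\frac\ell t\le\theta\le\frac{e^{-b\Lambda/t}}3\qquad\text{and}\qquad\frac W{Pt}\le\frac{e^{-b\Lambda/t}}3 .
\end{equation}
\end{lemma}

\begin{proof}
The mean utilization of the root up to time $t$ is at most $W/(Pt)$. Lemma~\ref{lem:up} and the concavity of the logarithm give $G_{\rm root}(t)\le t\ln(\theta+(1-\theta)W/(Pt))$. Together with Lemma~\ref{lem:down}, this proves \eqref{eq:main}. If \eqref{eq:main} and \eqref{eq:suff} both held, we would have
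\[
e^{-1/e}\le\theta^\theta\le\theta^{\ell/t}\le e^{b\Lambda/t}\bigl(\theta+W/(Pt)\bigr)\le2/3,
\]
whereas $e^{-1/e}>0.69$.
\end{proof}

\begin{theorem}\label{thm:mupper}
For any hierarchy and any $T>0$, let $R=R(\Lambda/T)$. With $b=1$ and $\theta=(R-1)^{-2}$, UF-GM satisfies
\[
M(T)\le RT+L .
\]
\end{theorem}

\begin{proof}
Suppose $M^*\le T$ and a job is unfinished at a multiple $t>RT$ of $L$. Then $W/(Pt)<1/R$, and $\theta+(1-\theta)/R=1/(R-1)$. So the left side of \eqref{eq:main} exceeds $RT\ln(R-1)$. By \eqref{eq:R}, the right side is at most $\Lambda+2T\ln(R-1)=RT\ln(R-1)$, a contradiction. The first multiple of $L$ above $RT$ is at most $RT+L$.
\end{proof}

Not knowing $T$ costs at most a constant factor.

\begin{corollary}\label{cor:free}
For $b=1$ and any fixed $\theta$, the makespan of UF-GM is at most
\[
\frac WP+\frac{\ell\ln(1/\theta)+\Lambda}{1-\theta}+L .
\]
If UF-GM is restarted in phases of length $t=L,2L,4L,\dots$ with $\theta=e^{-\Lambda/t}/3$, then $M(T)\le12R(\Lambda/T)\,T$ for all $T\ge L$.
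\end{corollary}

\begin{proof}
Since $\ln(1/y)\ge1-y$, the left side of \eqref{eq:main} is at least $(1-\theta)(t-W/P)$. This gives the first claim. For the second, let $R=R(\Lambda/T)$. The first phase with $t\ge3RT$ has $t<6RT$ and $e^{\Lambda/t}\le R$. Hence $T/t\le\theta$, and \eqref{eq:suff} holds for the remaining parts of the jobs. This phase ends before time $2t$.
\end{proof}

The analysis also tolerates moderate reallocation costs. Suppose the processors below $v$ may stall for time $D_v$ in each quantum of $v$, and $\sum D_v/L_v\le\varphi$ on every root-to-leaf path. This adds at most $\varphi t$ to the idle time in Lemma~\ref{lem:down}, so \eqref{eq:main} holds with $\ell+\varphi t$ in place of $\ell$. For $\theta=1/2$ and $\varphi<0.7$, the makespan is then at most $(W/P+1.4\ell+2\Lambda)/(1-1.4\varphi)+L$.

\subsection{Maximum Flow Time}

For a continuing stream of jobs we pipeline UF-GM. Run $k$ independent copies of it, called \emph{lanes}, with $P/k$ processors each. The allotment of a node is the sum of its allotments in the lanes. Let $\tau$ be a multiple of $L$. The jobs released in $[(j-1)\tau,j\tau)$ form batch $j$. At time $j\tau$, lane $j\bmod k$ is restarted, and it serves this batch for $k\tau$ time.

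\begin{theorem}\label{thm:fupper}
For every $s>1$ and $\delta\in(0,1)$ there is a constant $c$ such that, on any hierarchy with $L\le\Lambda/c$, pipelined UF-GM with suitable parameters has $F(T)\le(1+\delta)\Lambda/\ln s$ for all $T\le\Lambda/c$.
\end{theorem}

\begin{proof}
Let $k=\lceil4/\delta\rceil$, and let $\tau$ be the least multiple of $L$ with $k\tau\ge(1+\delta/2)\Lambda/\ln s$. Choose $\theta$, depending only on $s$ and $\delta$, so that
\begin{equation}\label{eq:theta}
\ln\frac1{\theta+1/s}>\frac{\ln s}{1+\delta/2}.
\end{equation}
If $F^*\le T$, every span is at most $T$. Each batch has work at most $P(\tau+T)$, because the offline schedule executes it within an interval of length $\tau+T$. Running at speed $s$ amounts to dividing works and spans by $s$. If a batch is unfinished after $k\tau$ time in its lane, then \eqref{eq:main} gives
\[
\ln\frac1{\theta+(1+T/\tau)/s}\le\frac{\ln s}{1+\delta/2}+\frac T{k\tau}\ln\frac1\theta .
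\]
Since $T/\tau\le(k\ln s)/c$, this contradicts \eqref{eq:theta} for large $c$. Hence every flow time is at most
\[
(k+1)\tau\le(1+\delta/4)(1+\delta/2)\Lambda/\ln s+(k+1)L,
\]
which is at most $(1+\delta)\Lambda/\ln s$ for large $c$.
\end{proof}

\section{Matching Lower Bounds}

We construct job sets while simulating the scheduler. A job starts out \emph{open}, with provisionally unlimited work. At any moment we may leave its next $\eta$ units of work as they are and rewrite the rest. We either set the parallelism of the rest, or delete the rest, which \emph{closes} the job. The scheduler has not observed the rewritten part, so it behaves on the final job set exactly as in the simulation. We call the pieces of size $\eta$ \emph{transitional}. In each construction their number is bounded in advance, so their total work can be made arbitrarily small.

\subsection{A Descent Procedure}

First contract every edge that joins two internal nodes with equal quanta. By \eqref{eq:inertia} this preserves $\Lambda$, and every schedule remains legal. The quanta of internal nodes now at least halve at each step down, so they sum to less than $2L$ along any path.

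A \emph{position} is an internal node $v$ together with a nonempty set $S$ of its children. Give $u\in S$ the weight $e^{\Lambda_u/L_v}$. The \emph{potential} of the position is $L_v$ times the logarithm of the total weight of $S$. The root with all its children has potential $\Lambda$. Given an integer $m\ge2$, repeat the following step.

\begin{itemize}
\item If some $u\in S$ has at least a $1/(2m)$ fraction of the weight, \emph{descend}. That is, move to $u$ with all its children, or stop if $u$ is a site.
\item Otherwise, form $m$ disjoint \emph{groups} in $S$, each with at least a $1/(2m)$ fraction of the weight. Greedy filling achieves this, since it gives each group less than a $1/m$ fraction. Hold a \emph{contest} at $v$, in which one group is selected as the winner by any rule. The winner replaces $S$.
\end{itemize}

\begin{lemma}\label{lem:descent}
Start from a position of potential $\Phi$. If each contest at a node $v$ lasts $B$ quanta of $v$, and descents take no time, then the procedure lasts at least
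\[
B\left(\frac\Phi{\ln(2m)}-2L\right).
\]
If $\Phi>2L\ln(2m)$, a contest takes place, and each group of the first contest defines a position of potential at least $\Phi-2L\ln(2m)$.
\end{lemma}

\begin{proof}
Each step either descends or shrinks $S$, so the procedure stops at a site. Take the potential there to be $0$. A step of either kind at $v$ lowers the potential by at most $L_v\ln(2m)$. The descents occur at distinct nodes of one path, so together they lose at most $2L\ln(2m)$. The contests account for the remaining loss, which proves the first claim. The steps up to and including the first contest also occur at distinct nodes of one path, which proves the second.
\end{proof}

We always start the procedure at a multiple of $L$. Later quanta divide earlier ones, so each contest at $v$ begins at a quantum boundary of $v$. In each of its quanta, we can therefore see the total allotment of every group before rewriting any job, and the scheduler cannot then change these totals. At the start of a contest we close all jobs of the procedure that lie outside its $m$ groups.

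\subsection{Makespan}

\begin{theorem}\label{thm:mlower}
For every $\delta\in(0,1)$ there is a constant $c$ such that, for any hierarchy, any $T\ge cL$ and any $P\ge cn$, every deterministic scheduler has
\[
M(T)\ge(1-\delta)\,R(\Lambda/T)\,T .
\]
\end{theorem}

\begin{proof}
Let $R=R(\Lambda/T)$. It suffices to find a job set with $M^*\le(1+\delta)T$ on which the scheduler needs time at least $(1-\delta)RT$. Indeed, since $R(\cdot)$ is increasing, applying this to $T/(1+\delta)$ proves the theorem with $2\delta$ in place of $\delta$.

If $R\le2+\delta$, the classical example suffices (cf.\ \cite{SWW95}). Release $\lceil P^2\rceil$ equal sequential jobs, of total work $PT$, at one site at time 0. The last completion is at time $T$ or later. Add $T$ to the work of a job that finishes last. The makespan becomes at least $2T$. Running every job at a suitable constant rate shows that $M^*\le T+T/P$.

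Assume from now on that $R>2+\delta$.

\emph{Parameters.} Put $\omega=1/R$ and $\kappa=(1-2\omega)\ln(R-1)$, so that $\Lambda/\kappa=RT$. For an integer $B\ge2$, put
\[
k=\lfloor\omega B\rfloor,\qquad\gamma=\binom Bk\omega^{B-k}(1-\omega)^k,\qquad m=\lceil2B/\gamma\rceil .
\]
Let $H$ be the binary entropy function in natural units. We have $\binom Bk\ge e^{BH(k/B)}/(B+1)$, and concavity gives $H(k/B)\ge H(\omega)-H(1/B)$. Since $B-k\le(1-\omega)B+1$ and $BH(1/B)\le\ln(eB)$,
\begin{align*}
\ln(2m)&\le B\Bigl[(1-\omega)\ln\frac1\omega+\omega\ln\frac1{1-\omega}-H(\omega)\Bigr]+\ln R+O(\ln B)\\
&=B\kappa+\ln R+O(\ln B).
\end{align*}
The ratio $\kappa/\ln R$ is bounded away from zero for $R\ge2+\delta$. We may therefore fix $B\ge4/\delta$, depending only on $\delta$, such that $\ln(2m)\le(1+\delta/2)B\kappa$.

\emph{The job set.} Release one job at each site at time 0, and run the descent procedure from the root with contests of $B$ quanta. In each quantum of a contest, declare every group \emph{wide} or \emph{narrow}, and set the parallelism of its jobs to $P$ or $1$ accordingly. To decide, classify the groups by their number of narrow quanta so far in this contest. In a class of $N$ groups, the $\lfloor\omega N\rfloor$ groups with the smallest allotments are wide. The wide groups then hold at most $\omega P$ processors in total. By wide or narrow work we mean the non-transitional work that a group executes in its wide or narrow quanta.

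Let $N_{q,i}$ be the number of groups that are narrow in exactly $i$ of the first $q$ quanta. Then
\[
N_{q+1,i}\ge\omega N_{q,i}+(1-\omega)N_{q,i-1}-1 .
\]
Induction gives $N_{q,i}\ge m\binom qi\omega^{q-i}(1-\omega)^i-q$, and hence $N_{B,k}\ge m\gamma-B\ge B$. Among these $N_{B,k}$ groups, select as winner one with the least wide work in the contest. In a contest of duration $D$, the winner is thus narrow for at most $\omega D$ time and executes at most $\omega PD/B$ wide work.

Continue until the procedure stops or the next contest would end after $RT$. Then close all jobs. Call this time $t$. Some job is unfinished at $t$, and for large $c$ Lemma~\ref{lem:descent} gives
\[
RT\ge t\ge\frac{RT}{1+\delta/2}-3BL\ge(1-\delta)RT .
\]

\emph{The offline schedule.} For a job $J$, let $\tau(J)$ be the starting time of the last contest in which it took part, or $0$ if there is none. Give priority to larger $\tau(J)$, and let each job in priority order take as many processors as it can use.

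Fix $J$ and write $\tau=\tau(J)$. Until $J$ finishes, either it runs at full parallelism or all $P$ processors execute jobs $J'$ with $\tau(J')\ge\tau$. Its completion time is therefore at most its span plus $1/P$ times the total work of these jobs. All of them belonged to the winner of every contest before $\tau$. Choose $\eta$ so that the transitional work totals at most $L$. The span of $J$ is then at most
\[
\omega\tau+\omega\tau/B+BL+L,
\]
where the terms account for its narrow work before $\tau$, its wide work before $\tau$, its last contest, and transitional work. Every job has narrow work at most $\omega t+BL\le T+BL$. So the total work of the jobs with $\tau(J')\ge\tau$ is at most
\[
\omega P\tau/B+\omega P(t-\tau)+n(T+BL)+L .
\]
Using $\omega t\le T$, we obtain
\[
M^*\le(1+2/B)\,T+(B+2)L+\frac nP\,(T+BL),
\]
which is at most $(1+\delta)T$ for large $c$.
\end{proof}

This result does not conflict with the bound for AC-DS. That analysis uses smoothness to bound the allocation of each job by a constant multiple of its work \cite[Lemma 1]{CSQW14}. The jobs above can lose their parallelism just after an allotment has been fixed.

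\subsection{Maximum Flow Time}

\begin{theorem}\label{thm:flower}
For every $s>1$ and $\delta\in(0,1)$ there is a constant $c$ such that, for any hierarchy and any $T$ with $L\le T\le\Lambda/c$, every deterministic scheduler of speed $s$ has $F(T)\ge(1-\delta)\Lambda/\ln s$. This holds even if all jobs have constant parallelism $P$.
\end{theorem}

\begin{proof}
Let $t=(1-\delta)\Lambda/\ln s$, and suppose that $F(T)\le t$. Choose $\omega<1/s$ with $\ln(1/\omega)<(1+\delta/2)\ln s$, and choose $\beta$ with $s\omega<\beta<1$. Fix $B$ so large that $m=\lceil(B+1)\omega^{-B}\rceil$ satisfies $\ln(2m)\le(1+\delta/2)B\ln s$.

Let $k=\lfloor t/L\rfloor+2$. As $c\to\infty$, we have $2L\ln(2k)=o(\Lambda)$. The second part of Lemma~\ref{lem:descent}, with $k$ in place of $m$, therefore yields $k$ positions with disjoint sets of sites, each of potential at least $(1-o(1))\Lambda$. Call them \emph{regions}.

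For $j=0,\dots,z-1$, release batch $j$ at time $jL$. It consists of one job of parallelism $P$ at each site of region $j\bmod k$. Run the descent procedure on this batch from its region, with $m$ groups and $B$ quanta per contest. At the start of each quantum, if $N$ groups are open, keep the $\lfloor\omega N\rfloor$ with the smallest allotments and close the others. At least $m\omega^B-B\ge1$ groups survive the contest, and any survivor can be the winner. The open jobs thus never hold more than an $\omega$ fraction of the region's allotment. By Lemma~\ref{lem:descent}, for large $c$ the procedure can continue for longer than $t$.

Close the whole batch as soon as its jobs have received $\beta PL$ work while open, or at time $jL+t$ if that comes first. For small $\eta$, each batch has total work at most $PL$. The offline schedule can finish each batch before the next one arrives, so $F^*\le L\le T$.

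A batch closed at time $jL+t$ would contain a job of flow time greater than $t$. So every batch receives $\beta PL$ work while open before that time. Consequently, the integral of its region's allotment over $[jL,jL+t]$ is at least $\beta PL/(s\omega)$. Since $kL>t$, these intervals are disjoint for batches in the same region. Summing over all batches gives
\[
z\,\frac{\beta PL}{s\omega}\le P(zL+t).
\]
As $\beta>s\omega$, this is false for large $z$.
\end{proof}

\section{Hierarchical Scheduling in Arbitrary Networks}

So far the tree was given. We now show that, when the only obstacle is communication latency, a suitable tree is within a constant factor of any other way to organize the schedulers.

\subsection{A Network Model}

The $n$ sites form a metric space with distance $d$, scaled so that the smallest nonzero distance is 1. They know $d$ and $P$ and have synchronized clocks. A message of any size takes time $d(x,y)$ to travel from $x$ to $y$.

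In a \emph{distributed scheduler}, each site decides deterministically how many processors to draw from a common pool and how to use them on its own jobs. It may change this decision at any time, using its own observations and the messages it has received. On every job set, the allotments must sum to at most $P$ at all times. The guarantee $M(T)$ is defined as before. Our lower bound uses the following consequence of the model.

\begin{quote}
\emph{Causality.} Suppose the work of some jobs at the sites in $Y$ is changed, and for each such job both the old and the new value exceed the work it has received by time $\tau$. Then the run at any site $x$ is unchanged before time $\tau+d(x,Y)$.
\end{quote}

For an integer $m\ge1$, define \emph{$(m,t)$-hard} sets of sites inductively. If $t\le0$, every nonempty set is $(m,t)$-hard. A set is also $(m,t)$-hard if, for some $\sigma>0$, it contains $m$ subsets that are $(m,t-\sigma)$-hard and pairwise at distance at least $\sigma$. Hardness is preserved by enlarging the set or decreasing $t$. Every nonempty set is $(1,t)$-hard for all $t$.

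\begin{lemma}\label{lem:hard}
Suppose a distributed scheduler has $M(T)\le t$. If $A_1,\dots,A_j$ are $(m,t)$-hard and pairwise at distance at least $t$, then $jm\le t/T$.
\end{lemma}

\begin{proof}
We use job sets with one job of parallelism $P$ per site, all released at time 0. For these, $M^*=W/P$. An open job has provisional work $2Pt$. Closing it sets its work to the amount received so far plus $\eta$.

Fix $i$, and close all jobs outside $A_i$ at time 0. We proceed in rounds. A round starts at a time $\tau<t$ at which the sites with open jobs form an $(m,t-\tau)$-hard set. Take subsets $Y_1,\dots,Y_m$ and a distance $\sigma$ from the definition of hardness, and close the jobs outside these subsets. Call the resulting job set the \emph{trial} of the round. The round is the interval $[\tau,\min\{\tau+\sigma,t\})$. On this interval, let $f_i$ be the total allotment of $A_i$ in the run on the trial.

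In that run, the allotment of some $Y_h$ has integral at most $\frac1m\int f_i$ over the round. Close the jobs in the other subsets as of time $\tau$. By causality, the run in $Y_h$ is unchanged during the round. Continue with $Y_h$. After finitely many rounds we reach time $t$ and close all jobs. Some job is unfinished at $t$, so the final job set has $M^*>T$. Hence
\begin{equation}\label{eq:fi}
PT<W\le\frac1m\int_0^tf_i+n\eta .
\end{equation}

Now fix a time $\tau'<t$. Form the job set that agrees, on each $A_i$, with the trial that defines $f_i(\tau')$, and has work $\eta$ at all other sites. It differs from the $i$-th trial only at distance at least $t$ from $A_i$. By causality from time 0, the allotment of $A_i$ at time $\tau'$ in this single run is $f_i(\tau')$, for every $i$. Therefore $\sum_if_i(\tau')\le P$. Summing \eqref{eq:fi} over $i$ gives $jPT<Pt/m+jn\eta$, and $\eta>0$ is arbitrary.
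\end{proof}

\subsection{Construction of the Hierarchy}

Let $\rho_k=4^k$. We build nested partitions of the sites into \emph{clusters}. Each cluster $v$ has a center, a leader $\lead(v)$ and a value $V(v)$. At level 0, every site is a cluster of value 0 and is its own center and leader.

To form level $k\ge1$, repeatedly take an unassigned cluster of level $k-1$ with the largest value. It becomes the leader of a new cluster $v$ and supplies the center of $v$. The children of $v$ are all unassigned clusters of level $k-1$ whose centers are at distance less than $\rho_k$ from this center. List them as $u_1,u_2,\dots$ in nonincreasing order of $V(\lead(u_j))$, and set
\[
V(v)=\max\Bigl\{V(\lead(v)),\ \max_j\bigl[V(\lead(u_j))+\rho_{k-1}\ln j\bigr]\Bigr\},\qquad L_v=3\rho_k .
\]
Once $\rho_k$ exceeds the diameter there is a single cluster, so the construction takes polynomial time. We regard all higher levels as consisting of one cluster as well. Two properties follow directly.

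\begin{itemize}
\item[(P1)] Every child $u$ of $v$ has $V(u)\le V(\lead(v))\le V(v)$.
\item[(P2)] Distinct clusters of level $k$ have centers at least $\rho_k$ apart. Their leaders, as sets of sites, are at least $\rho_k/3$ apart, because each leader lies within distance $\sum_{i=1}^{k-1}\rho_i<\rho_k/3$ of its center.
\end{itemize}

The value of a cluster controls both its inertia and its hardness.

\begin{lemma}\label{lem:value}
A cluster $v$ of level $k$ satisfies $\Lambda_v\le48V(v)+3\rho_k$. For every $m\ge2$, it is $\bigl(m,\frac{V(v)}{3\ln m}-\rho_k\bigr)$-hard.
\end{lemma}

\begin{proof}
Both claims are trivial for $k=0$, so let $k\ge1$. Since $\sum_j1/(2j^2)<1$, Equation~\eqref{eq:inertia} gives $\Lambda_v\le\max_j[\Lambda_{u_j}+L_v\ln(2j^2)]$. Hence there is a path $v=v_k,v_{k-1},\dots,v_0$, in which $v_{i-1}$ is the $j_i$-th child of $v_i$, such that
\[
\Lambda_v\le\sum_{i=1}^k3\rho_i\ln(2j_i^2)\le24\sum_{i=1}^k\rho_{i-1}\ln j_i+3\rho_k .
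\]
By the definition of $V$ and (P1), we have $\rho_{i-1}\ln j_i\le V(v_i)-V(v_{i-2})$, where $V(v_{-1})=0$. The last sum is thus at most $V(v_k)+V(v_{k-1})\le2V(v)$.

We prove hardness by induction on $k$. It is immediate if $V(v)=V(\lead(v))$. Otherwise, $V(v)=V(\lead(u_j))+\rho_{k-1}\ln j$ for some $j$. The leaders of $u_1,\dots,u_j$ are all $(m,t_0)$-hard for $t_0=V(\lead(u_j))/(3\ln m)-\rho_{k-1}$. By (P2), they are at least $\rho_{k-1}/3$ apart. Induction on $a$ shows that the union of any $m^a$ of them is $(m,t_0+a\rho_{k-1}/3)$-hard. For $a=\lfloor\log_mj\rfloor$, the second parameter is at least $V(v)/(3\ln m)-\frac43\rho_{k-1}$, which suffices.
\end{proof}

\subsection{The Scheduler and Its Performance}

For the first two time units, every site takes $P/n$ processors. Phases $k=1,2,\dots$ follow, and phase $k$ has length $t_k=600\rho_k$. Put
\[
Z_k=\sum_{v\text{ of level }k}e^{2\Lambda_v/t_k}.
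\]
In phase $k$, each cluster $v$ of level $k$ receives $Pe^{2\Lambda_v/t_k}/Z_k$ processors. It runs a fresh copy of UF-GM on its subtree, with $b=2$ and $\theta=1/(3Z_k)$.

This is a legal distributed scheduler when each node is placed at its center. The allotments for the first two quanta of each node are known in advance. By induction, a node of level $i$ knows the score of a quantum at most $\frac43\rho_{i-1}+\rho_i\le\frac43\rho_i$ after that quantum ends. It sends out the allotments for a quantum $\frac43\rho_i$ before that quantum begins. They arrive at least $\frac43\rho_{i-1}$ before it begins, in time for the children to do likewise. The lag leaves a full quantum, of length $3\rho_i>\frac83\rho_i$, for the two trips.

\begin{theorem}\label{thm:net}
On every network, the guarantee $M_{\rm hier}$ of this scheduler satisfies
\[
M_{\rm hier}(T)\le12800\,M(T)
\]
for every $T>0$, where $M$ is the guarantee of any deterministic distributed scheduler, even one designed for that value of $T$.
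\end{theorem}

\begin{proof}
We may assume that $t=M(T)$ is finite. Put $Q=t/T\ge1$, and consider a job set with $M^*\le T$.

If $t\le1$, Lemma~\ref{lem:hard}, applied to the single sites with $m=1$, gives $n\le Q$. Under the equal split, a site is fully busy for at most $nW/P$ time. Before any given one of its jobs finishes, it has idle processors for at most $\ell$ time. So all jobs finish by $(n+1)T\le2t\le2$.

Now let $t>1$, and take the least $k$ with $\rho_{k-1}\ge t$. Then $\rho_k<16t$. We claim that $Z_k\le2Q$.

Lemma~\ref{lem:hard}, applied to the centers of level $k-1$ with $m=1$, shows that this level has at most $Q$ clusters. List the clusters of level $k$ as $v_1,v_2,\dots$ in nonincreasing order of $V(\lead(v_j))$, and let $v_j$ have $n_j$ children. Then $\sum_jn_j\le Q$, and every index satisfies $j\le Q$.

Fix $j$ and put $m=\lfloor Q/j\rfloor+1$, so that $2\le m\le2Q/j$ and $jm>Q$. By (P2), the leaders of $v_1,\dots,v_j$ are at least $t$ apart. By Lemma~\ref{lem:hard}, they are not all $(m,t)$-hard. Lemma~\ref{lem:value} and the ordering therefore imply
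\[
V(\lead(v_j))<3(t+\rho_{k-1})\ln m\le6\rho_{k-1}\ln(2Q/j).
\]
By (P1) and Lemma~\ref{lem:value}, every child $u$ of $v_j$ has
\[
\Lambda_u\le288\rho_{k-1}\ln(2Q/j)+3\rho_{k-1}\le74\rho_k\ln(2Q/j).
\]
Thus $\Lambda_{v_j}\le74\rho_k\ln(2Q/j)+3\rho_k\ln n_j$, and
\[
e^{2\Lambda_{v_j}/t_k}\le(2Q/j)^{1/4}n_j^{1/2}\le\tfrac12\bigl(\sqrt{2Q/j}+n_j\bigr).
\]
Since $\sum_{j\le Q}j^{-1/2}\le2\sqrt Q$, we get $Z_k\le\frac12(2\sqrt2+1)Q\le2Q$, as claimed.

It follows that $3Z_kT\le6t\le t_k$. At the start of phase $k$, the remaining jobs of any cluster have $W\le PT$ and $\ell\le T$, with time measured from that moment. So \eqref{eq:suff} holds for each cluster of level $k$, with its own inertia and number of processors and with horizon $t_k$. All jobs finish by time $2+\sum_{i=1}^kt_i\le800\rho_k<12800\,t$.
\end{proof}

Call a distributed scheduler \emph{central} if all its messages pass through one fixed site.

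\begin{corollary}
On the $\sqrt n\times\sqrt n$ mesh with unit latencies, $M_{\rm hier}(T)=O(T)$ for all $T\ge\sqrt n$. Every deterministic central scheduler has $M(T)=\Omega(T\log n/\log\log n)$ at $T=\sqrt n$.
\end{corollary}

\begin{proof}
By (P2) and a packing argument, every cluster has $O(1)$ children. Hence $\Lambda_v=O(\rho_k)$ at level $k$, and $Z_k=O(1)$ once $\rho_k>2\sqrt n$. So $3Z_kT\le t_k$ holds in a phase with $\rho_k=O(T)$, and all jobs finish by the end of that phase.

A central scheduler with center $o$ is a distributed scheduler for the metric that puts distinct sites at distance $d(x,o)+d(o,y)$. There are $n'=\Omega(n)$ sites at distance at least $\sqrt n/4$ from $o$. In this metric they form an $(m,t)$-hard set for $t=\frac12\sqrt n\,\lfloor\log_mn'\rfloor$. For $m=\lceil\ln n\rceil$ and large $n$, we have $m>t/T$, so Lemma~\ref{lem:hard} gives $M(T)>t$.
\end{proof}

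\section{Related Work}

\emph{Adaptive and Hierarchical Scheduling.} Agrawal et al.\ \cite{AHHL06} introduced A-Greedy, which adjusts a job's processor request according to its utilization. He et al.\ \cite{HHL06} combined it with dynamic equi-partitioning and obtained makespan $O(M^*+L\log P)$ for two levels. Using this algorithm in a tree amounts to running every level at the root's quantum. Sun et al.\ \cite{SCH11} developed the feedback rule on which AC-DS \cite{CSQW14} is built. The tree model with nested quanta is from \cite{CSQW14}, whose simulations also suggested letting quanta grow towards the root when reallocation is costly. Robert and Schabanel \cite{RS07} and Sun et al.\ \cite{SHC14} studied the response time of grouped jobs. To our knowledge, none of this work determines how the achievable performance depends on the tree and its quanta.

\emph{Non-clairvoyant Scheduling.} Without quanta, the ratio for sequential jobs is $2-1/P$, by Graham's upper bound \cite{G66} and the lower bound of Shmoys et al.\ \cite{SWW95}. For large $P$ this is the limit of \eqref{eq:R} as $\Lambda/T\to0$. The offline schedule in Theorem~\ref{thm:mlower} is analyzed by Graham's argument, and the batching of arrivals appears in \cite{SWW95}. For maximum flow time of parallel jobs, Agrawal et al.\ \cite{ALLM16} showed that FIFO is constant-competitive at any fixed speed above 1 when processors can be reassigned at every step. The recent lower bounds in \cite{ADPZ26} exploit uncertainty about precedence constraints inside a job. Ours come from the time for which allotments are frozen. Awerbuch et al.\ \cite{AKP92} obtained polylogarithmic ratios for a different distributed problem, in which jobs travel to processors.

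\emph{Multiplicative Weights.} Our allocation rule is a multiplicative-weights update \cite{LW94}. The closest application that we know is by Perez-Salazar et al.\ \cite{PMST18}, who use such updates to share a resource among queues under binary feedback, with one level and one time scale. Level-dependent weighting on a tree appears in nested bandits \cite{MMRZ22} and in metrical task systems \cite{CL19}. The lag $b=2$ is the interleaving device of Weinberger and Ordentlich \cite{WO02}, applied separately at each node. Online learning with delays caused by a network is studied in \cite{HHE21}, among others.

\emph{Liar Games and Chaining.} The contest in Theorem~\ref{thm:mlower} is a biased version of the chip-moving process used for liar games by Spencer and Winkler \cite{SW92} and Cooper and Ellis \cite{CE09}, with narrow quanta playing the role of lies. The inertia is a tree analogue of Talagrand's $\gamma_1$ functional. The greedy clustering and the two-level telescoping in Lemma~\ref{lem:value} adapt his partitioning scheme \cite{T05}. Theorem~\ref{thm:net} also covers horizons shorter than the diameter, which is why it needs the estimate of $Z_k$ and the version of Lemma~\ref{lem:hard} with several sets.

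\section{Conclusions}

In the asymptotic ranges of Theorems~\ref{thm:mupper}--\ref{thm:flower}, the shape and the quanta of a hierarchy affect the best deterministic guarantees only through its inertia. The makespan ratio is the root of $(R-2)\ln(R-1)=\Lambda/T$, and the maximum flow time is $\Lambda/\ln s$. Utilization feedback suffices to attain both. When the hierarchy can be chosen, geometrically growing quanta give a makespan guarantee within a constant factor of every deterministic distributed scheduler.

Several questions remain. Our lower bounds do not cover randomized schedulers. The sharp makespan constant uses the bound $T$, and without it we obtain only the right order. For costly reallocation we have an upper bound but no matching lower bound. Finally, we have not tried to optimize the constant in Theorem~\ref{thm:net}.

\end{document}
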